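\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\ee}{\mathbb{E}}
\newcommand{\pit}{\mathbb{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\Var}{Var}
\allowdisplaybreaks

\title{\bf The critical Hurst index of a filter: efficiency of dilated quadratic variations and zeros of a Dirichlet polynomial}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Estimators and confidence intervals for the Hurst parameter $H$ of a fractional Brownian motion are commonly built from the quadratic variations of a filter and of its first $M$ dilations. We determine when these statistics reach the Cramér--Rao bound as $M\to\infty$. Every filter $a$ of order at least two has a critical index $H_a\le 3/4$, given by the leftmost complex zeros of the variance of the filtered series, viewed as a function of $H$. The bound is reached if and only if $H\le H_a$, whether the scaling parameter is known or unknown. The critical index is $3/4$ for increments of order two, $1/4$ for increments of order three, and negative from order five on. We also find the exponent of convergence in $M$ and the exact asymptotics of the transition at $3/4$.
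\end{abstract}

\tableofcontents

\section{Introduction}

The fractional Brownian motion (fBm) of \cite{MVN} is the centered Gaussian process $B_H$ with stationary increments and $\ee B_H(t)^2=C^2|t|^{2H}$. Here $H\in(0,1)$ is the Hurst parameter and $C>0$ is the scaling parameter. Suppose that it is observed at times $i/n$, $0\le i<n$. A real vector $a=(a_0,\dots,a_\ell)$ is a filter of order $p$ if its moments $\sum_k k^ja_k$ vanish for $j<p$ but not for $j=p$. Its dilation $a^m$ is obtained by inserting $m-1$ zeros between consecutive entries. The corresponding quadratic variations and their means are
$$
S_n^{a^m}=\frac1{n-m\ell}\sum_{i=m\ell}^{n-1}\Big(\sum_{k=0}^\ell a_kB_H\Big(\frac{i-mk}n\Big)\Big)^2,
\qquad \ee S_n^{a^m}=C^2\Big(\frac mn\Big)^{2H}\pi_H^a(0),
$$
where $\pi_H^a(0)=-\frac12\sum_{k,k'}a_ka_{k'}|k-k'|^{2H}$. Regressing $\log S_n^{a^m}$ on $\log m$, with ordinary or generalized least squares weights, is a standard way to estimate $H$, see \cite{IL}, \cite{KW} and \cite{Coe}. For $p=1$ the $\sqrt n$ central limit theorem requires $H<3/4$, whereas for $p\ge2$ it holds for every $H$. \emph{All filters below have order $p\ge2$.}

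The aim of this paper is to find out how much information on $H$ these statistics contain. The question is suggested by the following result of \citet[Propositions 5 and 7]{BC}, which extends the non-asymptotic approach of \cite{BNP} to an unknown scaling parameter.

\begin{proposition}\label{prop-BC}
Let $M\ge2$, $n>M\ell$ and $\alpha\in(0,1)$. Let $d_1,\dots,d_M$ be nonzero reals with $\sum d_m=0$ and $\sum d_m\log m>0$. There are finite constants $\kappa^{a^m}$, depending only on $a^m$, with the following property. If $x_m^-<1<x_m^+$ are the solutions of $x-1-\log x=\kappa^{a^m}\log(2M/\alpha)/(n-m\ell)$, then the interval
$$
\Big\{\frac{\sum_m d_m\log(S_n^{a^m}/x_m)}{2\sum_m d_m\log m}\ :\ x_m^-\le x_m\le x_m^+\Big\}
$$
contains $H$ with probability at least $1-\alpha$, for all $H$ and $C$.
\end{proposition}

The original statement uses a nondegeneracy assumption on $a$, which always holds (Remark~\ref{rem-Ha}). Breton and Coeurjolly find this interval much too long in simulations, and they trace the loss to the way the $M$ concentration inequalities are combined. This leaves open whether something is already lost in reducing the sample to the statistics $S_n^{a^m}$. One might expect not, once $M$ is large and the weights are optimal.

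The answer depends on the complex zeros of $H\mapsto\pi_H^a(0)$. Write $\pi_H^a(0)=D(2H)$, where
\begin{equation}\label{eq-D}
D(z):=\sum_{j=1}^\ell c_jj^z,\qquad c_j:=-\sum_k a_ka_{k+j},
\end{equation}
and define the \emph{critical index} $H_a$ of the filter by
\begin{equation}\label{eq-Ha}
\sigma_a:=\inf\{\re z: D(z)=0\},\qquad H_a:=\frac{\sigma_a}2-\frac14 .
\end{equation}
If $c_1=0$, we set $\sigma_a=H_a=-\infty$. Since $p\ge2$ we have $D(2)=0$, so that $H_a\le3/4$. Table~\ref{tab} gives the values for some usual filters.

\begin{table}[ht]
\begin{center}
\begin{tabular}{llll}
\hline
Filter & $D(z)$, up to a constant factor & $\sigma_a$ & $H_a$\\
\hline
Increments 2 & $4-2^z$ & $2$ & $3/4$\\
Daublets 4 & $9-3^z$ & $2$ & $3/4$\\
Coiflets 6 & $0.28239-0.03296\cdot3^z+0.00057\cdot5^z$ & $1.91$ & $0.71$\\
Increments 3 & $15-6\cdot2^z+3^z$ & $1$ & $1/4$\\
Daublets 6 & $150-25\cdot3^z+3\cdot5^z$ & $1.43$ & $0.46$\\
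Increments 4 & $56-28\cdot2^z+8\cdot3^z-4^z$ & $0.512$ & $0.006$\\
Daublets 8, Symmlets 8 & $1225-245\cdot3^z+49\cdot5^z-5\cdot7^z$ & $1.15$ & $0.32$\\
Increments $p\ge5$ & $\sum_{j=1}^p(-1)^{j+1}\binom{2p}{p+j}j^z$ & $<1/2$ & $<0$\\
\hline
\end{tabular}
\end{center}
\caption{Critical indices. Decimal values are rounded.}\label{tab}
\end{table}

Let $v_M$ be the asymptotic variance of the best regression on $M$ dilations, and let $v_*$ be the Cramér--Rao bound for the whole sample. Our contributions, all valid for $C$ known and for $C$ unknown, are the following.
\begin{itemize}
\item We prove that $v_M\to v_*$ if and only if $H\le H_a$, and that
$$
v_M-v_*=M^{-\min\{1,\,4(H_a-H)\}+o(1)}\qquad\text{for } H<H_a .
$$
Thus the barrier $H=3/4$, which filters of order two remove from the central limit theorem, reappears for every filter as a barrier to efficiency.
\item For Increments 2 and Daublets 4, we describe the transition exactly. There is an explicit $\Omega>0$ such that $v_M-v_*\sim\Omega/\log M$ at $H=3/4$, and $\lim_M v_M-v_*\sim\Omega\,(4H-3)$ as $H\downarrow3/4$.
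\item The loss can be arbitrarily large. For increments of order $p$, the efficiency of all the dilations together tends to $0$ as $p\to\infty$.
\item We show that $v_M$ gives the shortest asymptotic length of a confidence interval based on $S_n^{a^1},\dots,S_n^{a^M}$ and valid at every sample size. For linear combinations, letting $M$ grow with $n$ does not remove the loss.
\end{itemize}

The bound $v_*$, and likelihood-type estimators attaining it, are known from \cite{Dah}, \cite{CI}, \cite{BF} and \cite{FT}. Moment estimators using several filters are studied by \cite{BV}. It is a general principle that moment estimators are efficient when the score lies in the closed span of the moment functions, see \cite{CF}. To our knowledge, this condition has not been decided for dilated filters.

Deciding it is a weighted form of the dilation completeness problem of \cite{Win} and \cite{Beu}, see \cite{HLS} and the survey by \cite{Nik}. The unweighted problem for polynomials was solved by \cite{NGN}, whose radial approximation we use at $H=H_a$. Some cyclic polynomials for a related weighted semigroup are given by \cite{MNS}. Bounding a distance from below by functionals attached to zeros is an idea from the Nyman--Beurling problem, see \cite{BBLS} and \cite{Bur}. \cite{Oli} gives a criterion of that type for zero-free half-planes of Dirichlet polynomials. In our problem incompleteness alone is not enough, because only one function, the efficient score, has to be approximated. Lemma~\ref{lem-zero} shows that this function always detects the zeros.

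\medskip
Section~\ref{sec-approx} contains the approximation result on which the paper rests. It is applied to quadratic variations in Section~\ref{sec-eff} and to confidence intervals in Section~\ref{sec-CI}. Section~\ref{sec-disc} discusses the results, and Table~\ref{tab} is derived in Appendix~\ref{sec-app}.

\section{Approximation by dilated trigonometric polynomials}\label{sec-approx}

Fix $s\in(1,3)$ and put $\sigma=s-1/2$. Later we take $s=2H+1$. We write $\av u=\frac1{2\pi}\int_{-\pi}^\pi u$, and $\lesssim$ denotes an inequality up to a constant factor. Let $\cH$ be the Hilbert space of even $2\pi$-periodic functions such that
$$
\|f\|^2:=\frac1{2\pi}\int_\RR|f(\lambda)|^2|\lambda|^{-2s}d\lambda<\infty .
$$
The dilations $T_mf(\lambda)=f(m\lambda)$ satisfy $\|T_mf\|=m^\sigma\|f\|$. For $j\ge1$, put $e_j(\lambda)=1-\cos j\lambda$ and $b_j(f)=-2\av{f\cos(j\,\cdot)}$. Then $b_j(e_k)=\delta_{jk}$ and $\sum_j|b_j(f)|^2\lesssim\|f\|^2$. The trigonometric polynomials belonging to $\cH$ are combinations of the $e_j$. They are dense, since those divisible by $e_1^2$ already are.

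To the filter $a$ we attach
$$
P(\lambda):=\frac12\Big|\sum_ka_ke^{ik\lambda}\Big|^2=\sum_{j=1}^\ell c_je_j(\lambda).
$$
It is $O(\lambda^4)$ at $0$, hence belongs to $\cH$, and $T_mP$ is the function attached to $a^m$. Let $E_M$ be the span of $T_1P,\dots,T_MP$, let $E=\bigcup_ME_M$, and let $\delta_M(f)$ be the distance from $f$ to $E_M$.

We call a real function $f\in\cH$ \emph{regular} if $f=\sum_jb_je_j$ pointwise, with
\begin{equation}\label{eq-reg}
b_j=j^{-1-s}\big(A\log j+B+o(1)\big),\qquad (A,B)\ne(0,0).
\end{equation}
When $s=2$, the nonzero multiples of $e_1$ are also called regular, and we refer to them as the exceptional case. The series $F(z):=\sum_jb_jj^z$ converges absolutely for $\re z<s$. In the exceptional case it is a nonzero constant.

\begin{proposition}\label{prop-approx}
Let $f$ be regular. As $M\to\infty$:
\begin{enumerate}
\item if $\sigma<\sigma_a$, then $\delta_M(f)=M^{-\min\{1/2,\,\sigma_a-\sigma\}+o(1)}$;
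\item if $\sigma=\sigma_a$, then $\delta_M(f)\to0$ and $\delta_M(f)=M^{-o(1)}$;
\item if $\sigma>\sigma_a$, then $\lim\delta_M(f)>0$.
\end{enumerate}
\end{proposition}

The proof needs three lemmas. The first is a classical property of the Bohr lift of $D$. This is the polynomial $Q$, in variables $x_q$ indexed by the primes $q\le\ell$, obtained by replacing $j^z$ with $\prod x_q^{k_q}$ when $j=\prod q^{k_q}$. We use Kronecker's theorem in the following form: if $\chi$ is completely multiplicative and $|\chi|=1$, there are reals $t_n$ such that $j^{it_n}\to\chi(j)$ for every $j$.

\begin{lemma}\label{lem-bohr}
If $c_1\ne0$, then $Q$ has no zero in the polydisc $\{|x_q|<q^{\sigma_a}\text{ for all }q\}$.
\end{lemma}

\begin{proof}
By the theorems of Kronecker and Hurwitz, $\sum c_j\chi(j)j^z\ne0$ for $\re z<\sigma_a$ and every $\chi$ as above. So $Q$ has no zero on the tori $\{|x_q|=q^\tau\}$ with $\tau<\sigma_a$. Let $\tau_0$ be the supremum of the $\tau$ such that $Q$ has no zero on $\{|x_q|\le q^\tau\}$. We have $\tau_0>-\infty$, because $Q(0)=c_1$.

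Suppose that $\tau_0<\sigma_a$. The maximum of $|1/Q|$ on each of these polydiscs is attained on its torus, so it stays bounded as $\tau\uparrow\tau_0$. Then $Q$ has no zero on the closed polydisc with $\tau=\tau_0$, nor on a slightly larger one. This is a contradiction.
\end{proof}

\begin{lemma}\label{lem-zero}
Let $f$ satisfy \eqref{eq-reg}, and let $D(z_0)=0$ with $\re z_0<s$. For every $\varepsilon>0$ there is a zero $z_1$ of $D$ such that $|\re z_1-\re z_0|<\varepsilon$, $\re z_1<s$ and $F(z_1)\ne0$.
\end{lemma}

\begin{proof}
Suppose not. Let $\chi$ be completely multiplicative and unimodular, with $\chi(q)=1$ for the primes $q\le\ell$, and take $t_n$ from Kronecker's theorem. Locally uniformly on $\re z<s$,
$$
D(z+it_n)\to D(z),\qquad F(z+it_n)\to\sum_jb_j\chi(j)j^z .
$$
By Hurwitz's theorem there are $z_n\to z_0$ with $D(z_n+it_n)=0$. By assumption $F(z_n+it_n)=0$ for large $n$. Hence $\sum_jb_j\chi(j)j^{z_0}=0$.

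Now take the values of $\chi$ at the primes larger than $\ell$ independent and uniform on the circle. Multiply the last identity by $\overline{\chi(q)}$, for one such prime $q$, and take expectations. If $\mathcal S$ is the set of integers with no prime factor larger than $\ell$, this gives
$$
\sum_{k\in\mathcal S}b_{qk}k^{z_0}=0\qquad\text{for every prime }q>\ell .
$$
By \eqref{eq-reg}, $b_{qk}/b_q\to k^{-1-s}$ as $q\to\infty$, and $|b_{qk}/b_q|\lesssim k^{-1-s}(1+\log k)$ for large $q$. Dominated convergence yields
$$
0=\sum_{k\in\mathcal S}k^{z_0-1-s}=\prod_{q\le\ell}\big(1-q^{z_0-1-s}\big)^{-1},
$$
where the product is over primes. This is impossible.
\end{proof}

\begin{lemma}\label{lem-test}
Let $\eta\in C_c^\infty(0,\infty)$ and $\Lambda_N(u):=\sum_jb_j(u)\eta(j/N)$. For $u\in\cH$,
$$
|\Lambda_N(u)|\lesssim N^{-\sigma}\|u\|\qquad\text{and}\qquad\sum_{k\ge0}4^{k\sigma}|\Lambda_{2^k}(u)|^2\lesssim\|u\|^2 .
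$$
\end{lemma}

\begin{proof}
Extend $\eta$ to an even function. Poisson summation gives $\Lambda_N(u)=-\frac1{2\pi}\int_\RR u(\lambda)N\widehat\eta(N\lambda)d\lambda$. With $w(x)=\min(|x|,1/|x|)$, the Cauchy--Schwarz inequality gives
$$
|\Lambda_N(u)|^2\le N^{1-2s}\int_\RR\frac{|\widehat\eta(x)|^2|x|^{2s}}{w(x)}dx\ \int_\RR|u(\lambda)|^2|\lambda|^{-2s}w(N\lambda)d\lambda .
$$
The first integral is finite, $1-2s=-2\sigma$, $w\le1$, and $\sum_kw(2^k\lambda)$ is bounded.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop-approx}]
Assume first that $c_1=0$. For a prime $q>\ell$, we have $b_q(T_mP)=0$ for all $m$, while $b_q(f)\ne0$ if $q$ is large. This proves item 3. In the exceptional case, use $b_1$ instead of $b_q$. From now on $c_1\ne0$.

\smallskip
\emph{Lower bounds.} Let $D(z_1)=0$ and $F(z_1)\ne0$, with $\re z_1<s$ unless the case is exceptional. Let $\theta$ be smooth, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Apply Lemma~\ref{lem-test} with $\eta(t)=t^{z_1}(\theta(t)-\theta(2t))$. For $K=\lceil\log_2(\ell M)\rceil$, the functional
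$$
u\longmapsto\sum_{k=0}^K2^{kz_1}\Lambda_{2^k}(u)=\sum_jb_j(u)j^{z_1}\theta(j/2^K)
$$
has squared norm $\lesssim\sum_{k=0}^K4^{k(\re z_1-\sigma)}$. For $m\le M$ its value at $T_mP$ is $m^{z_1}D(z_1)=0$. Its value at $f$ tends to $F(z_1)$. Hence, for large $M$,
\begin{equation}\label{eq-low}
\delta_M(f)^2\gtrsim\Big(\sum_{k=0}^K4^{k(\re z_1-\sigma)}\Big)^{-1}.
\end{equation}
If $\sigma_a<s$, Lemma~\ref{lem-zero} allows us to take $\re z_1$ arbitrarily close to $\sigma_a$. In the exceptional case this is immediate. So \eqref{eq-low} gives item 3 and the lower bound in item 2. It also gives the lower bound in item 1 when $\sigma_a<s$, and in the exceptional case, where $\sigma_a-\sigma\le1/2$.

There remains item 1 with $\sigma_a\ge s$ and $f$ satisfying \eqref{eq-reg}. Take a nonzero $\eta\ge0$ supported in $[1,2]$, and $N=\ell M$. Then $\Lambda_N$ vanishes on $E_M$ and $|\Lambda_N(f)|\gtrsim N^{-s}$. Thus $\delta_M(f)\gtrsim N^{\sigma-s}=N^{-1/2}$.

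\smallskip
\emph{Upper bound in item 1.} Let $\sigma<\tau<\min(s,\sigma_a)$. By Lemma~\ref{lem-bohr}, the Taylor series of $1/Q$ converges absolutely on $\{|x_q|\le q^\tau\}$. Therefore $F(z)/D(z)=\sum_mw_mm^z$ with $\sum_m|w_m|m^\tau<\infty$. Since $\sigma<2$, we have $e_1\in\cH$ and $\|e_j\|=j^\sigma\|e_1\|$. Comparing coefficients gives $f=\sum_mw_mT_mP$, with absolute convergence in $\cH$. Hence
$$
\delta_M(f)\le\|P\|\sum_{m>M}|w_m|m^\sigma\lesssim M^{\sigma-\tau},
$$
and we let $\tau$ increase to $\min(s,\sigma_a)$.

\smallskip
\emph{Convergence in item 2.} We show that $E$ is dense. The operators $U_q=q^{-\sigma}T_q$ are commuting isometries which preserve $E$. Put $R(x)=Q((q^\sigma x_q)_q)$, so that $R(U)=\sum_jc_jT_j$. Let $u=\sum_ju_je_j$ be a trigonometric polynomial in $\cH$. Then $R(U)u=\sum_ju_jT_jP\in E$.

By Lemma~\ref{lem-bohr}, $R$ has no zero in the open unit polydisc. So for $0<r<1$, $R(rU)^{-1}$ is a norm convergent power series in the $U_q$, and
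$$
u_r:=R(rU)^{-1}R(U)u\in\overline E .
$$
The Mellin transform $u\mapsto\int_0^\infty u(\lambda)\lambda^{-\sigma-1-it}d\lambda$ is a multiple of an isometry from $\cH$ into $L^2(dt)$, and it turns $U_q$ into multiplication by $q^{it}$. Thus $u_r$ is obtained from $u$ by the multiplier $R(x)/R(rx)$, where $x=(q^{it})_q$.

Following \cite{NGN}, we factor the polynomial $\zeta\mapsto R(\zeta x)$. Its roots satisfy $|\zeta|\ge1$, hence $|1-\zeta|\le2|r-\zeta|$, and the multiplier is bounded by $2^{\deg R}$. As $r\uparrow1$ it tends to $1$ whenever $D(\sigma+it)\ne0$, that is, for almost every $t$. Therefore $u_r\to u$ and $u\in\overline E$.
\end{proof}

\section{Efficiency of dilated quadratic variations}\label{sec-eff}

\subsection{Notation}

From now on $s=2H+1$, so that $\sigma=2H+1/2$ and $\sigma_a-\sigma=2(H_a-H)$. Let $g(\lambda)=\sum_{k\in\ZZ}|\lambda+2\pi k|^{-s}$. The spectral representation of the fBm gives
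\begin{equation}\label{eq-spec}
m^{2H}\pi_H^a(0)=2\,\Gamma(2H+1)\sin(\pi H)\,\av{g\,T_mP}.
\end{equation}
The series filtered by $a^m$, normalized to unit variance, has spectral density $\phi_m=g\,T_mP/\av{g\,T_mP}$. The $\phi_m$ are bounded and linearly independent.

\begin{remark}\label{rem-Ha}
By \eqref{eq-spec}, $D$ has a simple zero at $2$. The assumption $\mathbf H^a$ of \cite{BC} is exactly $D'(2)\ne0$, so it holds for every filter of order $p\ge2$.
\end{remark}

Put $V_n^{a^m}=S_n^{a^m}/\ee S_n^{a^m}-1$. The vector $\sqrt n(V_n^{a^m})_{m\le M}$ is asymptotically $\mathcal N(0,G)$ with $G_{mm'}=2\av{\phi_m\phi_{m'}}$, see \cite{Coe} or Lemma~\ref{lem-TV} below. The superscript $\bullet=std$ refers to the case where $C=1$ is known, and $\bullet=gen$ to the case where $C$ is unknown. A vector of weights $d\in\RR^M$, $M\ge2$, is \emph{admissible} if
$$
\sum_md_m=1\quad(std),\qquad\qquad\sum_md_m=0\ \text{ and }\ 2\sum_md_m\log m=1\quad(gen).
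$$
Equating $\sum d_m\log S_n^{a^m}$ to $\sum d_m\log\ee S_n^{a^m}$ gives an estimator of $H$, with rate $r_n^{std}=\sqrt n\log n$ or $r_n^{gen}=\sqrt n$. Its asymptotic variance is $\nu^\bullet\av{\phi^2}$, where $\phi=\sum d_m\phi_m$, $\nu^{std}=1/2$ and $\nu^{gen}=2$. We define
$$
v_M^\bullet:=\min_{d\text{ admissible}}\nu^\bullet\av{\phi^2},\qquad v_\infty^\bullet:=\lim_{M\to\infty}v_M^\bullet .
$$

Let $\psi=\partial_H\log g-\av{\partial_H\log g}$. Differentiating the identity $\av{g\,T_mP}=m^{2H}\av{gP}$ gives $\av{\phi_m\psi}-\av{\phi_1\psi}=2\log m$. So admissibility means
\begin{equation}\label{eq-adm}
\av\phi=1\quad(std),\qquad\qquad\av\phi=0\ \text{ and }\ \av{\phi\psi}=1\quad(gen).
\end{equation}
Among all functions in $L^2(-\pi,\pi)$ satisfying \eqref{eq-adm}, the quantity $\nu^\bullet\av{\phi^2}$ is minimized by $\phi_*^{std}=1$ and by $\phi_*^{gen}=\psi/\av{\psi^2}$. The minima are
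$$
v_*^{std}=\frac12,\qquad v_*^{gen}=\frac2{\av{\psi^2}} .
$$
These are the asymptotic Cramér--Rao bounds for the whole sample, see \cite{CI} and \citet[Section 4]{BF}. Finally, set
$$
f^\bullet:=\phi_*^\bullet/g,\qquad\|u\|_g^2:=\av{|u|^2g^2},\qquad\Delta_M^\bullet:=\min_{u\in E_M}\|f^\bullet-u\|_g .
$$
On $[-\pi,\pi]$ we have $0\le g^2-\sum_k|\lambda+2\pi k|^{-2s}\lesssim|\lambda|^{-s}$. Hence
\begin{equation}\label{eq-norms}
0\le\|u\|_g^2-\|u\|^2\lesssim\av{|u|^2|\lambda|^{-s}}\lesssim\|u\|^2,
\end{equation}
and $\Delta_M^\bullet$ is comparable to $\delta_M(f^\bullet)$.

\subsection{The critical index}

We can now state the main result.

\begin{proposition}\label{prop-main}
Let $a$ be a filter of order $p\ge2$, let $H\in(0,1)$, and let $\bullet=std$ or $gen$. As $M\to\infty$:
\begin{enumerate}
\item if $H<H_a$, then $v_M^\bullet-v_*^\bullet=M^{-\min\{1,\,4(H_a-H)\}+o(1)}$;
\item if $H=H_a$, then $v_M^\bullet\to v_*^\bullet$, more slowly than any power of $1/M$;
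\item if $H>H_a$, then $v_\infty^\bullet>v_*^\bullet$.
\end{enumerate}
In particular, item 3 applies to every filter when $H>3/4$.
\end{proposition}

\begin{remark}
The threshold has a simple interpretation. If $D(z)=0$, adding a multiple of the log-periodic term $\re|t|^z$ to the variance function of the fBm changes none of the means $\ee S_n^{a^m}$. The formal score of this perturbation has size $|\lambda|^{2H-\re z}$ near $0$. It is square integrable exactly when $\re z<2H+1/2$.
\end{remark}

Proposition~\ref{prop-main} follows from Proposition~\ref{prop-approx} and the next two lemmas.

\begin{lemma}\label{lem-red}
Locally uniformly in $H$, and uniformly in $M\ge2$,
$$
\nu^\bullet(\Delta_M^\bullet)^2\le v_M^\bullet-v_*^\bullet\le\nu^\bullet(\Delta_M^\bullet)^2\big(1+O(\Delta_M^{std}+\Delta_M^{gen})\big).
$$
\end{lemma}

\begin{proof}
If $\phi$ satisfies \eqref{eq-adm}, then $\av{\phi^2}=\av{(\phi_*^\bullet)^2}+\av{(\phi-\phi_*^\bullet)^2}$. This gives the lower bound. Let $\Pi$ be the orthogonal projection onto $gE_M$ in $L^2(-\pi,\pi)$, and let $r=\phi_*^\bullet-\Pi\phi_*^\bullet$. Both $\av r=\av{r(1-\Pi1)}$ and $\av{r\psi}=\av{r(\psi-\Pi\psi)}$ are $O(\Delta_M^\bullet(\Delta_M^{std}+\Delta_M^{gen}))$. The forms $\av\phi$ and $\av{\phi\psi}$ are independent on the span of $\phi_1,\phi_2$. So adding to $\Pi\phi_*^\bullet$ a combination of $\phi_1,\phi_2$ of that size restores \eqref{eq-adm}.
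\end{proof}

\begin{lemma}\label{lem-reg}
The functions $f^{std}$ and $f^{gen}$ are regular. Moreover $|b_j(f^\bullet)|\lesssim j^{-1-s}\log(2j)$, locally uniformly in $H$.
\end{lemma}

\begin{proof}
The classical Fourier expansion of $|2\sin(\lambda/2)|^s$ reads, for $j\ge2$,
$$
b_j\big(|2\sin(\lambda/2)|^s\big)=\beta(s)\frac{\Gamma(j-s/2)}{\Gamma(j+1+s/2)},\qquad\beta(s):=\frac2\pi\Gamma(s+1)\sin\frac{\pi s}2 .
$$
The ratio of gamma functions is $j^{-1-s}(1+O(1/j))$, locally uniformly for complex $s$. This expansion may therefore be differentiated in $s$.

For $|\lambda|<2\pi$ we have $1/g=|\lambda|^s/(1+|\lambda|^s\gamma(s,\lambda))$ with $\gamma$ smooth. Put $R=1/g-|2\sin(\lambda/2)|^s$. The functions $R$ and $\partial_sR$ are smooth outside $2\pi\ZZ$. Since $\min(2s,s+2)>s+1$, their $k$-th derivatives are $O(|\lambda|^{s+1-k})$ at $0$. Cutting smoothly at $|\lambda|\asymp1/j$, and integrating the outer part by parts six times, shows that their Fourier coefficients are $O(j^{-2-s})$.

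Now $f^{std}=1/g$ and $\av{\psi^2}f^{gen}=-2\partial_s(1/g)-\kappa/g$, where $\kappa=\av{\partial_H\log g}$. Thus, locally uniformly in $H$,
\begin{align*}
b_j(f^{std})&=j^{-1-s}\big(\beta(s)+o(1)\big),\\
\av{\psi^2}\,b_j(f^{gen})&=j^{-1-s}\big(2\beta(s)\log j-2\beta'(s)-\kappa\beta(s)+o(1)\big).
\end{align*}
Both functions are continuous and vanish at $0$, so they equal $\sum b_je_j$. On $(1,3)$, $\beta$ vanishes only at $s=2$, where $\beta'(2)=-2$. Hence \eqref{eq-reg} holds, except for $f^{std}$ at $s=2$. In that case $f^{std}=2e_1$.
\end{proof}

\subsection{The transition at $H=3/4$}

Let $a$ be Increments 2 or Daublets 4. Then $D(z)$ is proportional to $q^2-q^z$, with $q=2$ or $q=3$ respectively.

\begin{proposition}\label{prop-trans}
As $M\to\infty$ and $H\to3/4$ with $H\ge3/4$,
$$
v_M^\bullet-v_*^\bullet\sim\Omega^\bullet\,\frac{4H-3}{1-M^{3-4H}},
$$
where the fraction is read as $1/\log M$ if $H=3/4$. With $f^\bullet$ taken at $H=3/4$, the constant is
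$$
\Omega^\bullet=\frac{\nu^\bullet}\pi\sum_{k\ne0}\Big|\int_0^\infty f^\bullet(\lambda)\,\lambda^{-3-2\pi ik/\log q}\,d\lambda\Big|^2\in(0,\infty).
$$
In particular, $v_\infty^\bullet-v_*^\bullet\sim\Omega^\bullet(4H-3)$ as $H\downarrow3/4$.
\end{proposition}

We need a standard weighted polynomial inequality, see \cite{MT} for general weights.

\begin{lemma}\label{lem-nik}
If $0\le\beta\le4$, $N\ge2$, and $w$ is a polynomial of degree at most $N$, then
$$
(|\lambda|+1/N)^\beta|w(e^{i\lambda})|^2\lesssim N\,\av{|w(e^{it})|^2|t|^\beta},\qquad|\lambda|\le\pi .
$$
\end{lemma}

\begin{proof}
Reflecting zeros in the unit circle, we may assume that $w$ has none in the open disc. Let $r=1-1/N$ and $\zeta=e^{i\lambda}$. For $|z|\ge1$ we have $|r\zeta-z|^2\ge r|\zeta-z|^2$, so that $|w(\zeta)|^2\le4|w(r\zeta)|^2$. Now apply the Hardy space bound $|h(r\zeta)|^2\le\av{|h|^2}/(1-r^2)$ to $h(z)=(1-z)^{\beta/2}w(z)$, and use $|1-r\zeta|\asymp|\lambda|+1/N$.
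\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop-trans}]
We drop the superscript $\bullet$. All constants are uniform for $3/4\le H\le4/5$. Put $\varepsilon=\sigma-2=2H-3/2$, $L=\log q$ and $W=q^{-2}T_q$, and normalize $P=(I-W)e_1$. The operator $U=q^{-\varepsilon}W$ is an isometry. For a function $u$, define
$$
u^\sharp(x)=e^{-2x}u(e^x),\qquad\Sigma u(x)=\sum_{k\in\ZZ}u^\sharp(x+kL).
$$
Then $\|u\|^2=\frac1\pi\int|u^\sharp|^2e^{-2\varepsilon x}dx$ and $(Wu)^\sharp=u^\sharp(\cdot+L)$. Telescoping gives $\Sigma(T_mP)=m^2/2$, so $\Sigma u$ is constant for every $u\in E$.

Subtract from $f$ the multiple of $P$ for which the difference $f_1$ satisfies $\int_0^L\Sigma f_1=0$. Both $f^\sharp(x)$ and $f_1^\sharp(x)$ are continuous in $H$ and are $O(e^{-2|x|/5})$. Let $\Omega_0$ be the value of $\frac1\pi\int_0^L|\Sigma f_1|^2$ at $H=3/4$. Parseval's formula gives $\Omega=\nu L\Omega_0$.

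Put $Z_K=\sum_{k=0}^Kq^{-2\varepsilon k}$ and $Z=Z_{\lfloor\log_qM\rfloor}$. Then
$$
Z\sim\frac{1-M^{3-4H}}{(4H-3)L}\to\infty,
$$
and $Z_K\sim Z$ whenever $K\sim\log_qM$, because the terms are nonincreasing. By Lemma~\ref{lem-red}, it suffices to prove that $Z\Delta_M^2\to\Omega_0$ in both cases, and that $\Omega_0>0$.

\smallskip
\emph{Upper bound.} Let $J=\lceil Z^4\rceil$ and $K=\lfloor\log_q(M/J)\rfloor$, so that $K\sim\log_qM$. Put $\omega_k=q^{-2\varepsilon k}/Z_K$ and $r=\sum_{k=0}^K\omega_kW^kf_1$. Then
$$
f_1-r=\sum_{k<K}\Big(\sum_{k<i\le K}\omega_i\Big)W^k(I-W)f_1,\qquad(I-W)f_1=\sum_jb_j(f_1)T_jP .
$$
Truncating the last series at $j=J$ turns $f_1-r$ into an element of $E_M$. We have $\sum_{i>k}\omega_i\le q^{-2\varepsilon k}$ and $\|W^k\|=q^{\varepsilon k}$. By Lemma~\ref{lem-reg}, the truncation error is therefore
$$
\lesssim\sum_{k<K}q^{-\varepsilon k}\sum_{j>J}|b_j(f_1)|j^\sigma\lesssim ZJ^{-1/2}\log J=o(Z^{-1/2}).
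$$
The inner products $(U^{|i|}f_1,f_1)$ decay geometrically in $|i|$, uniformly in $H$. By dominated convergence,
$$
Z\|r\|^2=\frac Z{Z_K^2}\sum_{|i|\le K}q^{-\varepsilon|i|}Z_{K-|i|}\,(U^{|i|}f_1,f_1)\longrightarrow\frac1\pi\sum_{i\in\ZZ}\int f_1^\sharp(x+iL)f_1^\sharp(x)dx=\Omega_0,
$$
where the limit is evaluated at $H=3/4$. Also $\int_\RR|W^kf_1|^2|\lambda|^{-s}d\lambda\lesssim q^{-2k}$, so \eqref{eq-norms} gives $\|r\|_g^2-\|r\|^2=O(Z^{-2})$. Hence $\limsup Z\Delta_M^2\le\Omega_0$.

\smallskip
\emph{Lower bound.} Now let $u\in E_M$ attain $\Delta_M$, and put $r=f-u$, so that $\|r\|\le\Delta_M\to0$. Since $\Sigma r-\Sigma f_1$ is constant,
$$
\frac1\pi\int_0^L|\Sigma r|^2\ge\Omega_0-o(1).
$$
Let $K'=\lceil\log_q(M\log M)\rceil$. We split the sum defining $\Sigma r$ into three parts.
\begin{itemize}
\item For $k>0$, the periodicity of $r$ gives $\int_0^L|r^\sharp(x+kL)|^2dx\lesssim q^{-4k}\|r\|^2$. This part tends to $0$ in $L^2(0,L)$.
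\item For $k<-K'$, apply Lemma~\ref{lem-nik} with $\beta=8-2s\le3$ to the trigonometric polynomial $u/e_1^2$, which has degree at most $qM$. Since $\|u\|$ is bounded, we get $|u(\lambda)|\lesssim M^2\lambda^4$, that is, $|u^\sharp(x)|\lesssim M^2e^{2x}$. Together with the decay of $f^\sharp$, this shows that this part tends to $0$ uniformly.
\item For the remaining terms, the Cauchy--Schwarz inequality gives
$$
\frac1\pi\int_0^L\Big|\sum_{k=-K'}^0r^\sharp(x+kL)\Big|^2dx\le q^{2\varepsilon}Z_{K'}\|r\|^2\le(1+o(1))Z\Delta_M^2 .
$$
\end{itemize}
Thus $Z\Delta_M^2\to\Omega_0$.

Finally, all the zeros of $D$ have real part $2$. At $H=3/4$, Lemma~\ref{lem-zero} and \eqref{eq-low} therefore give $\Delta_M^2\gtrsim1/\log M$, so that $\Omega_0>0$. The statement about $v_\infty$ follows by letting $M$ grow fast enough as $H\downarrow3/4$.
\end{proof}

\subsection{Increments of large order}

\begin{proposition}\label{prop-large}
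Fix $H\in(0,1)$, and let $a$ be the filter of increments of order $p$. Then $v_\infty^\bullet\to\infty$ as $p\to\infty$.
\end{proposition}

\begin{proof}
Normalize $c_j=(-1)^{j+1}\binom{2p}{p+j}/\binom{2p}p$. Then $c_j=0$ for $j>p$, and $|c_j|=e^{-j^2/p}+o(1)$ uniformly for $j=O(\sqrt p)$. Let $\mathcal Q$ be the set of primes in $(\sqrt p,2\sqrt p]$, and let $N$ be its cardinality. Fix $k\ge1$. By the prime number theorem, for $i,i'\le k$,
$$
\frac1N\sum_{q\in\mathcal Q}c_{iq}c_{i'q}\to(-1)^{i+i'}\int_1^2e^{-(i^2+i'^2)y^2}dy .
$$
The limit is an invertible Gram matrix. So for large $p$ there are reals $x_q$, $q\in\mathcal Q$, such that
\begin{equation}\label{eq-xq}
c_i+\sum_{q\in\mathcal Q}c_{iq}x_q=0\quad(1\le i\le k),\qquad\sum_{q\in\mathcal Q}x_q^2=O(1/N).
\end{equation}
Extend $x$ completely multiplicatively to the set $\mathcal R$ of integers whose prime factors all lie in $\mathcal Q$. Consider the functional $\Lambda(u)=\sum_{r\in\mathcal R}x_rb_{kr}(u)$, with $p>k^2$.

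We have $\Lambda(T_mP)=0$ unless $m=(k/i)r'$ with $i\mid k$ and $r'\in\mathcal R$. In that case $\Lambda(T_mP)=x_{r'}\sum_{r\in\mathcal R}x_rc_{ir}$. This also vanishes, by \eqref{eq-xq}, because a product of two primes of $\mathcal Q$ exceeds $p$. So $\Lambda$ vanishes on $E$. For $u\in E$, the Cauchy--Schwarz inequality then gives
$$
|b_k(u)|=|b_k(u)-\Lambda(u)|\lesssim\Big(\prod_{q\in\mathcal Q}(1-x_q^2)^{-1}-1\Big)^{1/2}\|u\|\lesssim N^{-1/2}\|u\| .
$$
The forms $b_k$ separate the points of $\cH$. Hence every bounded sequence $(u_p)$, with $u_p$ in the space $E$ of the filter of order $p$, tends weakly to $0$. If $v_\infty^\bullet$ were bounded along a subsequence, there would be such a sequence with $\phi=gu_p$ satisfying \eqref{eq-adm}. This contradicts weak convergence to $0$.
\end{proof}

\section{Consequences for confidence intervals}\label{sec-CI}

\subsection{A fixed number of dilations}

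Fix $M\ge2$ and $\alpha\in(0,1)$. Let $z_\alpha=\Phi^{-1}(1-\alpha/2)$, where $\Phi$ is the standard Gaussian distribution function. An interval $J_n$, $n>M\ell$, is called \emph{valid} if it is a function of $(S_n^{a^m})_{m\le M}$ and $\pit(H\in J_n)\ge1-\alpha$ for all $n$, $H$ and $C$. In the case $std$, only $C=1$ is considered.

\begin{proposition}\label{prop-CI}
\leavevmode
\begin{enumerate}
\item There is a valid $J_n$ such that $r_n^\bullet|J_n|\le2z_\alpha\sqrt{v_M^\bullet}+o_\pit(1)$ at every value of the parameters.
\item If $J_n$ is valid and $\pit(r_n^\bullet|J_n|\le\mu)\to1$ at one value of the parameters, then $\mu\ge2z_\alpha\sqrt{v_M^\bullet}$ at this value.
\end{enumerate}
\end{proposition}

\begin{remark}
By Proposition~\ref{prop-main}, valid intervals come arbitrarily close to the efficient length $2z_\alpha\sqrt{v_*^\bullet}/r_n^\bullet$, for large $M$, if and only if $H\le H_a$. Above $H_a$, no sharper concentration inequality can close the gap. The proof uses Neyman's construction and the usual Bayesian argument for local lower bounds.
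\end{remark}

Convergence in total variation on Wiener chaos holds in much greater generality, see \cite{NP}. We give a direct proof of the case that we need.

\begin{lemma}\label{lem-TV}
If the Hurst parameter is $H_n$, with $H_n\to H\in(0,1)$, then $\sqrt n(V_n^{a^m})_{m\le M}$ converges in total variation to $\mathcal N(0,G(H))$.
\end{lemma}

\begin{proof}
The cross-spectral densities of the filtered series are uniformly bounded and converge in $L^2$, and their squared moduli are the products $\phi_m\phi_{m'}$. Hence the covariance matrix tends to $G(H)$, which is positive definite. For $t\in\RR^M$, diagonalization gives
$$
\sqrt n\sum_mt_mV_n^{a^m}=\sum_k\mu_k(\xi_k^2-1),
$$
with $\xi_k$ independent and standard Gaussian. Here $\max_k|\mu_k|\lesssim|t|/\sqrt n$, since the $\phi_m$ are bounded, and $\sum_k\mu_k^2\asymp|t|^2$ for large $n$. The first bound gives the central limit theorem.

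By concavity of the logarithm, the modulus $\prod_k(1+4\mu_k^2)^{-1/4}$ of the characteristic function is at most $(1+A|t|^2/n)^{-Bn}$, for some constants $A,B>0$. This bound decreases with $n$ and is integrable for large $n$. So the densities converge pointwise, and Scheffé's lemma applies.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop-CI}]
1. For $h\in(0,1)$, let $d(h)$ be the optimal admissible weights, which are continuous in $h$. Put
$$
R_n(h)=\sum_md_m(h)\Big(\log S_n^{a^m}-\log\pi_h^a(0)-2h\log\frac mn\Big).
$$
When $H=h$, this equals $\sum_md_m(h)\log(1+V_n^{a^m})$, whose law does not depend on $C$. Let $t_n(h)$ be the quantile of order $1-\alpha+\alpha/n$ of its absolute value.

Let $I_n$ be the interval of Proposition~\ref{prop-BC} with two dilations, weights $(-1,1)$ and risk $\alpha/n$. Its length is $O(\sqrt{\log n/n})$. Define $J_n$ as the convex hull of $\{h\in I_n\cap(0,1):|R_n(h)|\le t_n(h)\}$. It is valid by the union bound.

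On the event $\{H\in I_n\}$, the following estimates hold uniformly in $h\in I_n$. By Lemma~\ref{lem-TV}, $\sqrt n\,t_n(h)\to z_\alpha(d^TGd)^{1/2}$, where $d$ and $G$ are taken at $H$. Moreover,
$$
R_n(h)=R_n(H)+o_\pit(n^{-1/2})+\begin{cases}(h-H)(2\log n+O(1))&(std),\\ H-h&(gen),\end{cases}
$$
with $R_n(H)=O_\pit(n^{-1/2})$. The bound on $|J_n|$ follows, since $d^TGd$ equals $4v_M^{std}$ in the first case and $v_M^{gen}$ in the second.

\smallskip
2. Let $(H,C)$ be the given value, and put $Y_n=\sqrt n(S_n^{a^m}/\ee_{H,C}S_n^{a^m}-1)_{m\le M}$. In the case $std$, let $y=(-2,\dots,-2)^T$. In the case $gen$, let $y=Gd/v_M^{gen}$ with $d$ optimal; the Lagrange conditions show that $y_m=2\log m+y_1$. In both cases $y^TG^{-1}y=1/v_M^\bullet$.

For $u\in\RR$, take $H_n=H+u/r_n^\bullet$. In the case $gen$, also choose $C_n$ so that $\log\ee S_n^{a}$ is shifted by $uy_1/\sqrt n$. In both cases $\log\ee S_n^{a^m}$ is shifted by $(uy_m+o(1))/\sqrt n$. By Lemma~\ref{lem-TV}, $Y_n$ converges in total variation to $\mathcal N(uy,G)$ under these parameters. The limit laws are mutually absolutely continuous, so $\pit(r_n^\bullet|J_n|\le\mu)\to1$ for every $u$.

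Write the midpoint of $J_n$ as $H+\widehat u_n(Y_n)/r_n^\bullet$. Validity now implies that, for every $u$ and for $Y\sim\mathcal N(uy,G)$,
$$
\liminf_n\pit\big(|\widehat u_n(Y)-u|\le\mu/2\big)\ge1-\alpha .
$$
Give $u$ the prior $\mathcal N(0,\tau^2)$. Its posterior is Gaussian with variance $v=(1/v_M^\bullet+1/\tau^2)^{-1}$. By Fatou's lemma, $1-\alpha\le2\Phi(\mu/(2\sqrt v))-1$. Let $\tau\to\infty$.
\end{proof}

\subsection{A growing number of dilations}

So far $n$ has tended to infinity before $M$. The next result bounds the variance of the linear term of the regression with no restriction on $M$.

\begin{proposition}\label{prop-grow}
Let $M_n\ell<n$, and let $d_n\in\RR^{M_n}$ be any admissible weights. Then
$$
\liminf_{n\to\infty}\ \frac{\nu^\bullet}2\,n\Var\Big(\sum_{m\le M_n}d_{n,m}V_n^{a^m}\Big)\ge v_\infty^\bullet .
$$
\end{proposition}

\begin{proof}
Let $X$ be the vector of the $N=n-2$ normalized second increments of the sample. Their spectral density $\varphi$ satisfies $\varphi\asymp|\lambda|^{4-s}$ on $[-\pi,\pi]$. Identify $w\in\RR^N$ with the polynomial having these coefficients, evaluated at $e^{i\lambda}$. Since $p\ge2$, each normalized value of the series filtered by $a^m$ has the form $w^TX$, with $|w|^2\varphi=\phi_m$.

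Write $\sum_md_{n,m}(1+V_n^{a^m})=X^TAX$ with $A$ symmetric. Diagonalize $A=\sum_{k=1}^N\mu_kw_kw_k^T$, where the $w_k$ are orthonormal for the weight $\varphi$. The linear map $A\mapsto\sum A_{jk}e^{i(j-k)\lambda}$ sends $ww^T$ to $|w|^2$. Therefore
$$
\phi^{(n)}:=\sum_md_{n,m}\phi_m=\sum_k\mu_k|w_k|^2\varphi .
$$
Let $K_N=\sum_k|w_k|^2$, which is the reciprocal of the Christoffel function of $\varphi$. By the Cauchy--Schwarz inequality,
$$
\Var(X^TAX)=2\sum_k\mu_k^2\ge2\,\big\langle(\phi^{(n)})^2/(K_N\varphi)\big\rangle .
$$
Lemma~\ref{lem-nik} gives $K_N\varphi\lesssim N$. Since $\log\varphi$ is integrable, the theorem of \cite{MNT} gives $K_N\varphi/N\to1$ almost everywhere.

Take a subsequence along which $n\Var(X^TAX)$ tends to its lower limit, which we may assume finite. Then $\phi^{(n)}$ is bounded in $L^2$. A weak limit point $\phi$ lies in the closure of $gE$ and satisfies \eqref{eq-adm}. Approximating $\phi$ in $gE$, and correcting the constraints with $\phi_1,\phi_2$, shows that $\nu^\bullet\av{\phi^2}\ge v_\infty^\bullet$. By Egorov's theorem and weak lower semicontinuity, the lower limit is at least $2\av{\phi^2}$.
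\end{proof}

\section{Discussion}\label{sec-disc}

The results above have some consequences for the choice of a filter.
\begin{itemize}
\item Increments 2 and Daublets 4, the two filters for which \cite{BC} report simulations, have the largest possible critical index.
\item Raising the order can lose information that no number of dilations recovers. The filters of order three or more in Table~\ref{tab} are all inefficient even for the Brownian motion.
\item Below the critical index, the cost of using only $M$ dilations is $M^{-1+o(1)}$ as long as $H\le H_a-1/4$. The exponent then decreases linearly to $0$.
\end{itemize}

Several points are not settled here. Above $H_a$ the gap $v_\infty^\bullet-v_*^\bullet$ is proved to be positive, but its size is described only in the regimes of Propositions~\ref{prop-trans} and~\ref{prop-large}. We have not evaluated it numerically, and we expect it to be small for short filters. The exact rate at $H=H_a$ is obtained only for Increments 2 and Daublets 4. When $M$ grows with $n$, the lower bound covers linear combinations of the quadratic variations, not arbitrary functions of them. Finally, the interval of Proposition~\ref{prop-CI} uses exact quantiles and has no closed form, unlike that of Proposition~\ref{prop-BC}.

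\appendix

\section{Computation of the critical index for usual filters}\label{sec-app}

Assume that $c_1>0$, and let $\tau_0$ be the unique solution of
\begin{equation}\label{eq-tau}
c_1=\sum_{j\ge2}|c_j|j^{\tau_0}.
\end{equation}
The triangle inequality gives $\sigma_a\ge\tau_0$. Suppose that signs can be given to the variables $x_q$ so as to make all the nonconstant terms of $Q$ negative. Then $Q$ vanishes at a point with $|x_q|=q^{\tau_0}$ for all $q$, and Lemma~\ref{lem-bohr} gives $\sigma_a=\tau_0$. Such signs exist, in particular, when the indices $j\ge2$ with $c_j\ne0$ are all prime.

\medskip
\noindent{\bf Wavelet filters.}
For the Daublets and Symmlets of order $p$, the derivative $P'(\lambda)$ is proportional to $\sin^{2p-1}\lambda$, see \citet[Chapters 6 and 8]{Dau}. Hence $c_j=0$ for even $j$, and $c_{2k+1}$ is proportional to $(-1)^k\binom{2p-1}{p+k}/(2k+1)$. For Coiflets 6, the $c_j$ are computed from \eqref{eq-D} and the coefficients listed in \citet[Section 3.1]{BC}. For the wavelet filters of Table~\ref{tab}, only the indices $1,3,5,7$ occur, so that $\sigma_a=\tau_0$.

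\medskip
\noindent{\bf Increments.}
Here $c_j=(-1)^{j+1}\binom{2p}{p+j}$. For $p\le4$, the signs $x_2>0$ and $x_3<0$ are suitable, and $\sigma_a$ solves \eqref{eq-tau}. For $p=3$ this equation is $15=6\cdot2^{\tau_0}+3^{\tau_0}$, whose solution is $\tau_0=1$.

For $p=5$,
$$
Q=210-120x_2-10x_2^2+45x_3+x_5
$$
is negative at $(x_2,x_3,x_5)=(\sqrt2,-\sqrt3,0)$. For $p\ge6$, take $x_2=\sqrt2$ and set the other variables to $0$. The coefficients $c_{2^k}$, $k\ge1$, are nonpositive, and the ratios $|c_2|/c_1$ and $|c_4|/c_1$ increase with $p$. Their values at $p=6$ give
$$
Q/c_1\le1-\tfrac58\sqrt2-\tfrac16<0 .
$$
In both cases $Q$ vanishes on the open segment joining the origin to the chosen point. By Lemma~\ref{lem-bohr}, $\sigma_a<1/2$, that is, $H_a<0$.

\begin{thebibliography}{25}

\bibitem[Báez-Duarte et~al.(2000)]{BBLS}
L.~Báez-Duarte, M.~Balazard, B.~Landreau, and E.~Saias.
Notes sur la fonction $\zeta$ de Riemann, 3.
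\emph{Adv. Math.}, 149:130--144, 2000.

\bibitem[Barboza and Viens(2017)]{BV}
L.~A. Barboza and F.~G. Viens.
Parameter estimation of Gaussian stationary processes using the generalized method of moments.
\emph{Electron. J. Stat.}, 11:401--439, 2017.

\bibitem[Beurling(1945)]{Beu}
A.~Beurling.
On the completeness of $\{\psi(nt)\}$ on $L^2(0,1)$. Lecture, 1945.
In \emph{The Collected Works of Arne Beurling}, vol.~2, 378--380. Birkhäuser, 1989.

\bibitem[Breton and Coeurjolly(2009)]{BC}
J.-C. Breton and J.-F. Coeurjolly.
Confidence intervals for the Hurst parameter of a fractional Brownian motion based on finite sample size.
arXiv:0910.3088, 2009.

\bibitem[Breton et~al.(2009)]{BNP}
J.-C. Breton, I.~Nourdin, and G.~Peccati.
Exact confidence intervals for the Hurst parameter of a fractional Brownian motion.
\emph{Electron. J. Stat.}, 3:416--425, 2009.

\bibitem[Brouste and Fukasawa(2018)]{BF}
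A.~Brouste and M.~Fukasawa.
Local asymptotic normality property for fractional Gaussian noise under high-frequency observations.
\emph{Ann. Statist.}, 46:2045--2061, 2018. arXiv:1610.03694.

\bibitem[Burnol(2002)]{Bur}
J.-F. Burnol.
A lower bound in an approximation problem involving the zeros of the Riemann zeta function.
\emph{Adv. Math.}, 170:56--70, 2002.

\bibitem[Carrasco and Florens(2014)]{CF}
M.~Carrasco and J.-P. Florens.
On the asymptotic efficiency of GMM.
\emph{Econometric Theory}, 30:372--406, 2014.

\bibitem[Coeurjolly(2001)]{Coe}
J.-F. Coeurjolly.
Estimating the parameters of a fractional Brownian motion by discrete variations of its sample paths.
\emph{Stat. Inference Stoch. Process.}, 4:199--227, 2001.

\bibitem[Coeurjolly and Istas(2001)]{CI}
J.-F. Coeurjolly and J.~Istas.
Cramér--Rao bounds for fractional Brownian motions.
\emph{Statist. Probab. Lett.}, 53:435--447, 2001.

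\bibitem[Dahlhaus(1989)]{Dah}
R.~Dahlhaus.
Efficient parameter estimation for self-similar processes.
\emph{Ann. Statist.}, 17:1749--1766, 1989.

\bibitem[Daubechies(1992)]{Dau}
I.~Daubechies.
\emph{Ten Lectures on Wavelets}. SIAM, 1992.

\bibitem[Fukasawa and Takabatake(2019)]{FT}
M.~Fukasawa and T.~Takabatake.
Asymptotically efficient estimators for self-similar stationary Gaussian noises under high frequency observations.
\emph{Bernoulli}, 25:1870--1900, 2019.

\bibitem[Hedenmalm et~al.(1997)]{HLS}
H.~Hedenmalm, P.~Lindqvist, and K.~Seip.
A Hilbert space of Dirichlet series and systems of dilated functions in $L^2(0,1)$.
\emph{Duke Math. J.}, 86:1--37, 1997.

\bibitem[Istas and Lang(1997)]{IL}
J.~Istas and G.~Lang.
Quadratic variations and estimation of the local Hölder index of a Gaussian process.
\emph{Ann. Inst. H. Poincaré Probab. Statist.}, 33:407--436, 1997.

\bibitem[Kent and Wood(1997)]{KW}
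J.~T. Kent and A.~T.~A. Wood.
Estimating the fractal dimension of a locally self-similar Gaussian process by using increments.
\emph{J. Roy. Statist. Soc. Ser. B}, 59:679--699, 1997.

\bibitem[Mandelbrot and Van~Ness(1968)]{MVN}
B.~Mandelbrot and J.~Van~Ness.
Fractional Brownian motions, fractional noises and applications.
\emph{SIAM Rev.}, 10:422--437, 1968.

\bibitem[Manzur et~al.(2021)]{MNS}
J.~Manzur, W.~Noor, and C.~F. Santos.
A weighted composition semigroup related to three open problems.
arXiv:2111.05398, 2021.

\bibitem[Mastroianni and Totik(2000)]{MT}
G.~Mastroianni and V.~Totik.
Weighted polynomial inequalities with doubling and $A_\infty$ weights.
\emph{Constr. Approx.}, 16:37--71, 2000.

\bibitem[Máté et~al.(1991)]{MNT}
A.~Máté, P.~Nevai, and V.~Totik.
Szeg\H{o}'s extremum problem on the unit circle.
\emph{Ann. of Math.}, 134:433--453, 1991.

\bibitem[Neuwirth et~al.(1970)]{NGN}
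J.~H. Neuwirth, J.~Ginsberg, and D.~J. Newman.
Approximation by $\{f(kx)\}$.
\emph{J. Funct. Anal.}, 5:194--203, 1970.

\bibitem[Nikolski(2026)]{Nik}
N.~Nikolski.
Dilated function systems: history, status report, and completeness via free polynomials.
arXiv:2612.00373, 2026.

\bibitem[Nourdin and Poly(2013)]{NP}
I.~Nourdin and G.~Poly.
Convergence in total variation on Wiener chaos.
\emph{Stochastic Process. Appl.}, 123:651--674, 2013.

\bibitem[Oliveira(2019)]{Oli}
W.~D. Oliveira.
Zeros of Dirichlet polynomials via a density criterion.
\emph{J. Number Theory}, 203:80--94, 2019.

\bibitem[Wintner(1944)]{Win}
A.~Wintner.
Diophantine approximations and Hilbert's space.
\emph{Amer. J. Math.}, 66:564--578, 1944.

\end{thebibliography}

\end{document}
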